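# Distributed Sampling of Labelings with Arbitrarily Large Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributions over labelings of $n$ points, with finitely many labels, that combine independent evidence at the points with arbitrary potentials on overlapping regions. Suppose that the oscillations of the potentials touching any one point sum to at most $\varepsilon<1$. Then a sampler made of two local operations has spectral gap at least $1-\varepsilon$, and the Gibbs sampler has gap at least $(1-\varepsilon)/n$. The sizes of the regions play no role, whereas Dobrushin's criterion charges each region for its size. For $\varepsilon\le 1/100$ relative entropy also contracts, and $O(\log n)$ parallel rounds started from the evidence suffice. The proof is a communication argument that also covers the information regularizer $J_c$ of Corduneanu and Jaakkola. For any weighted regions and any fixed $0\le\beta<1/14$, labelings weighted by $\exp(-\beta nJ_c)$ can be approximately sampled in polynomial time. The thresholds $1$ and $1/14$ are optimal within factors of $2$ and $14$.

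## 1 Introduction

Semi-supervised methods express a preference for smooth labelings through graph cuts [1], Gaussian fields [2], or information regularization [3]. The last of these is distinguished by its use of regions, such as all the documents that contain a word. Corduneanu and Jaakkola let the regions have any size and overlap in any way, and constrain only the total membership of each point. They bound the number of hard labelings with a small regularizer, optimize over soft labels, and leave open how the choice of regions matters. We ask whether a budget at each point is enough to make inference over the hard labelings tractable.

The known criteria for rapid mixing do not answer this question. Write $\varepsilon_R$ for the oscillation of the potential on a region $R$. Dobrushin's criterion [4], stated in terms of oscillations [5, Proposition 8.8], requires $\sum_{R\ni x}(|R|-1)\varepsilon_R<2$ at each point $x$. Spectral conditions and their refinements concern pairwise interactions [6, 7]. Their higher order version [8] bounds a Hessian, whose norm is of order $|R|\varepsilon_R$ even for a potential that rewards a constant label on $R$. The zero-free region of [9] shrinks as $|R|^{-1/2}$.

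Two classical conditions do not mention size. One is for products of binary spins [10, Chapter IV]. It charges a general potential for its absolute Fourier coefficients, whose sum can be exponential in $|R|$. The other is the perturbation lemma of Holley and Stroock [11], which loses a factor exponential in the sum of $\varepsilon_R$ over *all* regions.

We show that $\max_x\sum_{R\ni x}\varepsilon_R<1$ suffices, for arbitrary potentials, any finite label set, and arbitrary independent evidence. To our knowledge this is the first such condition for general potentials that is both local and free of the region sizes. When the sum is at most $1/100$ we also obtain the block factorization of entropy, studied for weakly dependent and bounded degree systems in [12, 13, 14]. The potentials of the information regularizer can grow with the regions, so it needs a separate estimate. We prove rapid mixing for it below an absolute constant strength, uniformly over all weighted regions.

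After defining the sampling problem we reduce it to a communication problem that involves only independent labels. We then derive the distributed sampler, bound its number of rounds, treat the information regularizer, and close with extensions and examples.

## 2 The sampling problem

Let $\mathcal S$ be a set of $n$ points, $\mathcal Y$ a finite set of labels, and $\mathcal R$ a finite family of nonempty regions $R\subseteq\mathcal S$. A labeling is a vector $y\in\mathcal Y^{\mathcal S}$, and $y_A$ is its restriction to $A$. The evidence is any product distribution $\mu=\prod_x\mu_x$. For instance, $\mu_x$ may be a point mass at a labeled point and uniform elsewhere. We wish to sample from

$$Q(y)=\frac1Z\,\mu(y)\,e^{F(y)}. \tag{1}$$

In the basic case $F=\sum_R\Phi_R(y_R)$ for arbitrary real potentials $\Phi_R$. We shift each potential to have minimum zero, let $\varepsilon_R=\max\Phi_R$, and define the *load*

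$$\varepsilon=\max_{x\in\mathcal S}\sum_{R\ni x}\varepsilon_R. \tag{2}$$

In this case $0\le F\le\varepsilon n$.

A *block sampler with coverage $p$* picks a random set $B$, independently of the labels, with $\Pr(x\in B)\ge p$ for every $x$. It then redraws $y_B$ from $Q(\cdot\mid y_{B^c})$. The Gibbs sampler picks one uniform point and has coverage $1/n$. The spectral gap is the largest $\lambda$ such that

$$\lambda\operatorname{Var}f\le E\operatorname{Var}(f\mid y_{B^c})\quad\text{for all } f, \tag{3}$$

where the expectation includes $B$. All our samplers are reversible with nonnegative spectrum. Since $\mu/Q\le e^{\max F-\min F}$, the total variation distance to $Q$ after $t$ steps from $\mu$ is at most

$$\tfrac12(1-\lambda)^t\,e^{(\max F-\min F)/2}. \tag{4}$$

For $f\ge0$ let $\operatorname{Ent}f=E[f\log f]-Ef\log Ef$, with natural logarithms. For any observation $W$ we have the chain rule $\operatorname{Ent}f=\operatorname{Ent}E[f\mid W]+E\operatorname{Ent}(f\mid W)$, and the first term can only grow when more is observed. The same holds for the variance.

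We use two standard facts about a *product* distribution. First, every $f$ has an orthogonal decomposition $f=\sum_{A\subseteq\mathcal S}f_A$ with $E[f\mid y_U]=\sum_{A\subseteq U}f_A$ [15]. Second, for coverage $p$,

$$p\operatorname{Var}f\le E\operatorname{Var}(f\mid y_{B^c}),\qquad p\operatorname{Ent}f\le E\operatorname{Ent}(f\mid y_{B^c}). \tag{5}$$

The variance inequality follows from the decomposition, and the entropy inequality is Shearer's [12, 13].

## 3 The communication problem

Suppose that a sender knows $y$ and transmits random hints until the receiver's posterior is a product distribution. If the hints leave a fixed share of the variance of every function unexplained, then (5) transfers to $Q$. We show that the information in the hints needs to be measured only under product distributions.

A *product function* has the form $X(y)=\prod_xX_x(y_x)$ with nonnegative factors. A *code* for $F$ is a finite measure $m$ on a set of messages $\omega$, together with a bounded measurable family of product functions $X_\omega$, such that $F=\int X_\omega\,dm(\omega)$. The code has *rate at most $\kappa$* if

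$$\int\frac{\operatorname{Cov}_\nu(f,X_\omega)^2}{E_\nu X_\omega}\,dm(\omega)\le\kappa\operatorname{Var}_\nu f \tag{6}$$

for every product distribution $\nu$ and every $f$, with the convention $0/0=0$.

Fix an integer $M\ge1$ and draw $y$ from $Q_M\propto\mu\,(M+F)^M$. Note that $Q_M\to Q$ as $M\to\infty$. The sender transmits symbols $W_1,\dots,W_M$, independent given $y$, according to

$$\Pr(\text{blank}\mid y)=\frac M{M+F(y)},\qquad \Pr(d\omega\mid y)=\frac{X_\omega(y)\,dm(\omega)}{M+F(y)}. \tag{7}$$

Let $\mathcal M_j$ be the family of distributions proportional to $\nu\,(M+F)^j$ for some product distribution $\nu$. Each symbol cancels one factor $M+F$ and multiplies $\nu$ by a product function. It therefore takes a prior in $\mathcal M_j$ to a posterior in $\mathcal M_{j-1}$, and the final posterior is a product.

This is a localization scheme in the sense of Chen and Eldan [16]. We control it with Oppenheim's trickle-down argument [17], which has been adapted to other schemes in [18, 19]. For a prior $\rho$ and a single symbol $W$, let $\rho_w$ be the posterior. Let $\eta(\rho)$ be the smallest nonnegative constant with $\operatorname{Var}E[f\mid W]\le\eta(\rho)\operatorname{Var}_\rho f$ for all $f$.

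**Lemma 1** *If $\eta(\rho_w)\le b<1$ for almost every $w$, then $\eta(\rho)\le b/(1-b)$.*

**Proof** Put $\sigma=\eta(\rho)$ and assume $\sigma>0$. Then $\sigma$ is the top eigenvalue of the self-adjoint map $f\mapsto E[E[f\mid W]\mid y]$ on functions of mean zero. Take an eigenfunction $f$ of variance one and let $g(W)=E[f\mid W]$, so that

$$E[g(W)\mid y]=\sigma f(y),\qquad\operatorname{Var}g=\sigma.$$

A blank has positive probability and preserves the support of $\rho$. Hence $E\operatorname{Var}(f\mid W)>0$ and $\sigma<1$.

Let $W'$ be a second symbol. Given $W=w$, the pair $(y,W')$ is the prior $\rho_w$ passed through the same channel. An operator and its adjoint have equal norms, so the hypothesis gives

$$\operatorname{Var}(\sigma f\mid W)\le b\operatorname{Var}(g(W')\mid W).$$

The left side has expectation $\sigma^2(1-\sigma)$. Since $E[g(W')\mid W]=\sigma g(W)$, the right side has expectation $b(\sigma-\sigma^3)$. Dividing by $\sigma(1-\sigma)$ gives $\sigma\le b(1+\sigma)$. $\square$

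**Theorem 2** *Suppose that $F$ has a code of rate at most $\kappa<1$. Then for every $\mu$, $M$ and $f$,*

$$E\operatorname{Var}(f\mid W_1,\dots,W_M)\ge(1-\kappa)\operatorname{Var}_{Q_M}f. \tag{8}$$

*Every block sampler for $Q$ with coverage $p$ has gap at least $(1-\kappa)p$.*

**Proof** Consider first $\rho\propto\nu\,(M+F)$ in $\mathcal M_1$, and put $z=M+E_\nu F$. A blank has probability $M/z$ and posterior $\nu$. A message $\omega$ has density $E_\nu X_\omega/z$, and the posterior mean of $f$ is $E_\nu f+\operatorname{Cov}_\nu(f,X_\omega)/E_\nu X_\omega$. Therefore

$$\operatorname{Var}E[f\mid W]\le E\big(E[f\mid W]-E_\nu f\big)^2\le\frac\kappa z\operatorname{Var}_\nu f,\qquad E\operatorname{Var}(f\mid W)\ge\frac Mz\operatorname{Var}_\nu f.$$

It follows that $\eta\le\kappa/(M+\kappa)$ on $\mathcal M_1$. By Lemma 1 and induction, for $1\le j\le M$,

$$\eta\le b_j=\frac{\kappa}{M+(2-j)\kappa}<1\quad\text{on }\mathcal M_j.$$

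Applying these bounds one symbol at a time, the share of variance left after $M$ symbols is at least

$$\prod_{j=1}^M(1-b_j)=\prod_{j=1}^M\frac{M+(1-j)\kappa}{M+(2-j)\kappa}=1-\frac{M\kappa}{M+\kappa}\ge1-\kappa.$$

This proves (8). The final posterior is a product, so (5) gives, under $Q_M$,

$$E\operatorname{Var}(f\mid y_{B^c})\ge E\operatorname{Var}(f\mid y_{B^c},W_1,\dots,W_M)\ge p(1-\kappa)\operatorname{Var}f.$$

All the $Q_M$ have the same finite support as $Q$, and we let $M\to\infty$. $\square$

Both sides of (3) are continuous in $F$ and unchanged when a constant is added to $F$. The gap bound therefore also holds when $F$ is, up to additive constants, a limit of functions with such codes.

## 4 Distributed sampling algorithm

Let $F=\sum_R\Phi_R$. One round of the distributed sampler consists of two local operations, each carried out in parallel.

1. Each region $R$ independently *freezes* with probability $1-e^{-\Phi_R(y_R)}$.
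2. Each point $x$ that lies in no frozen region redraws its label from $\mu_x$.

A region sends a single bit to its points. The freezing step is the auxiliary variable construction of Edwards and Sokal [20]. If $y\sim Q$ and $T$ is the set of frozen regions, then

$$\Pr(y,T)\propto\mu(y)\prod_{R\in T}\big(e^{\Phi_R(y_R)}-1\big). \tag{9}$$

Let $W$ consist of $T$ and the labels in the frozen regions. By (9), given $W$ the other labels are independent with laws $\mu_x$. A round thus draws $W$ and then samples the posterior. Its kernel $Kf=E[E[f\mid W]\mid y]$ is reversible for $Q$ and positive semidefinite.

**Theorem 3** *If the load is $\varepsilon<1$, then the distributed sampler has gap at least $1-\varepsilon$, and every block sampler with coverage $p$ has gap at least $(1-\varepsilon)p$. In particular,*

$$\operatorname{Var}_Qf\le\frac1{1-\varepsilon}\sum_{x\in\mathcal S}E\operatorname{Var}(f\mid y_{\mathcal S\setminus x}). \tag{10}$$

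**Proof** Let a message $(R,\tau)$ name a region and its labels. Give it unit mass and the product function $X_{R,\tau}(y)=\Phi_R(\tau)\mathbf 1[y_R=\tau]$. These functions sum to $F$. Under a product distribution, the left side of (6) is

$$\sum_RE\Big[\Phi_R\big(E[f\mid y_R]-Ef\big)^2\Big]\le\sum_R\varepsilon_R\sum_{\emptyset\ne A\subseteq R}Ef_A^2\le\varepsilon\operatorname{Var}f.$$

The last step is the variance drop argument [21]: the regions that contain a nonempty $A$ share a point, so their $\varepsilon_R$ sum to at most $\varepsilon$. Theorem 2 now gives the claim for block samplers.

Let $K_M$ be the kernel that sends $M$ symbols and then samples the posterior. It keeps the labels in the named regions and redraws the others from $\mu$. Inequality (8) reads $E_{Q_M}[f(f-K_Mf)]\ge(1-\varepsilon)\operatorname{Var}_{Q_M}f$. Given $y$, the numbers of symbols naming the various regions converge to independent Poisson variables with means $\Phi_R(y_R)$. Hence $K_M\to K$, and the inequality passes to the limit. $\square$

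## 5 Entropy and the number of rounds

For fixed $\varepsilon<1$, Theorem 3 and (4) give convergence in $O(n)$ rounds. For smaller loads we reduce this to $O(\log n)$ by following entropy. The proof of Lemma 1 is specific to the variance. We replace it by a version of Shearer's inequality for approximately supermodular set functions. The recursion in its proof is the one that polarizes an erasure channel [22].

**Lemma 4** *Let $D$ be a nondecreasing function on the subsets of $\mathcal S$, with $D(\emptyset)=0$ and*

$$D(A)+D(A')\le\tfrac54D(A\cup A')+\tfrac34D(A\cap A')\quad\text{for all }A,A'. \tag{11}$$

*If a random set $U$ satisfies $\Pr(x\in U)\le p$ for all $x$, then $E\,D(U)\le\frac52\sqrt p\;D(\mathcal S)$.*

**Proof** We may assume $D(\mathcal S)=1$. Let $h(p)$ be the supremum of $E\,D(U)$ over such random sets. Since $h(p)\le\min(1,np)$, the number $L=\sup_{0<p\le1}h(p)/\sqrt p$ is finite. Applying (11) to two independent copies of $U$ gives

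$$h(p)\le\tfrac58h(2p-p^2)+\tfrac38h(p^2)\le L\sqrt p\,\Big(\tfrac58\sqrt{2-p}+\tfrac38\sqrt p\Big).$$

The factor in parentheses increases on $[0,4/25]$ and is less than $0.998$ at $4/25$. For $p>4/25$ we have $h(p)/\sqrt p\le5/2$. Thus $L\le\max(0.998L,\,5/2)$, and so $L\le5/2$. $\square$

**Theorem 5** *Suppose that the load is $\varepsilon\le1/100$. Each round of the distributed sampler multiplies the relative entropy to $Q$ by at most $\frac52\sqrt\varepsilon\le\frac14$. Moreover, for coverage $p$ and all $f\ge0$,*

$$\tfrac34\,p\operatorname{Ent}_Qf\le E\operatorname{Ent}(f\mid y_{B^c}). \tag{12}$$

**Proof** For $0<t\le1$ let $Q^t\propto\mu e^{tF}$, and let $W$ be the observation of Section 4 for the potentials $t\Phi_R$. Let $\mathcal C_t$ be the finite family obtained from $Q^t$ by conditioning on the labels of a subset of points, possibly empty. Such conditioning only changes the evidence. Hence each $\rho\in\mathcal C_t$ has product posteriors given $W$. Let $\theta_t$ be the smallest nonnegative constant such that

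$$\operatorname{Ent}_\rho E[f\mid W]\le\theta_t\operatorname{Ent}_\rho f\quad\text{for all }\rho\in\mathcal C_t,\ f\ge0.$$

For given $\rho$ and $f$ write $D(A)=\operatorname{Ent}_\rho E[f\mid y_A]$. This set function is nondecreasing and vanishes on $\emptyset$.

We first compare $W$ with a random set. Mark each region independently with probability $1-e^{-t\varepsilon_R}$, without looking at $y$, and let $U$ be the union of the marked regions. Freeze a marked region with probability $(1-e^{-t\Phi_R(y_R)})/(1-e^{-t\varepsilon_R})$. This produces $W$ from the marks and $y_U$ alone, so

$$\operatorname{Ent}_\rho E[f\mid W]\le E\,D(U),\qquad\Pr(x\in U)\le1-e^{-t\varepsilon}. \tag{13}$$

In particular $\theta_t\le\Pr(U\ne\emptyset)\le nt\varepsilon$, which tends to zero with $t$.

Next we show that $\theta_t\le1/4$ implies (11). Suppose that $A$ and $A'$ are disjoint, and put $g=E[f\mid y_{A\cup A'}]$. By the chain rule,

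$$D(A)\le\operatorname{Ent}E[g\mid y_A,W]=\operatorname{Ent}E[g\mid W]+E\operatorname{Ent}\big(E[g\mid y_A,W]\,\big|\,W\big),$$

and likewise for $A'$. Apply (5) to the product posterior, with $B^c$ equally likely to be $A$ or $A'$. It shows that the last terms of these two bounds sum to at most $E\operatorname{Ent}(g\mid W)$. Hence

$$D(A)+D(A')\le\operatorname{Ent}g+\operatorname{Ent}E[g\mid W]\le\tfrac54D(A\cup A').$$

For general sets put $C=A\cap A'$. Apply the disjoint case to $A\setminus C$ and $A'\setminus C$ under $\rho(\cdot\mid y_C)\in\mathcal C_t$, and average over $y_C$. The result is

$$D(A)+D(A')-2D(C)\le\tfrac54\big(D(A\cup A')-D(C)\big),$$

which is (11). Together with Lemma 4 and (13), this proves

$$\theta_t\le\tfrac14\quad\Longrightarrow\quad\theta_t\le\tfrac52\sqrt{1-e^{-\varepsilon}}<\tfrac14. \tag{14}$$

It remains to see that $\theta_t$ is continuous on $(0,1]$. Leaving aside the trivial case where $\mu$ is a point mass, $1-\theta_t$ is the infimum of $E\operatorname{Ent}(f\mid W)/\operatorname{Ent}f$ over the pairs $\rho,f$ with $\operatorname{Ent}f>0$. The numerator has the representation

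$$E\operatorname{Ent}(f\mid W)=\inf_{c(\cdot)>0}E\Big[f\log\frac f{c(W)}-f+c(W)\Big],$$

in which the integrand is nonnegative. The denominator has the same representation with constant $c$. By (9), the joint law of $(y,W)$ is continuous in $t>0$ and has a fixed finite support. As in [11], a small change in $t$ therefore changes both quantities by factors close to one, uniformly in $f$ and in the conditioning.

Since $\theta_t$ starts near zero, it cannot cross the interval excluded by (14). Thus $\theta_1\le\frac52\sqrt\varepsilon$.

If the current labeling has density $f$ with respect to $Q$, its relative entropy after one round is at most $\operatorname{Ent}E[f\mid W]$, by data processing. This proves the first claim. Finally, (5) gives

$$E\operatorname{Ent}(f\mid y_{B^c})\ge E\operatorname{Ent}(f\mid y_{B^c},W)\ge p\,E\operatorname{Ent}(f\mid W)\ge\tfrac34p\operatorname{Ent}f.\qquad\square$$

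The relative entropy of $\mu$ to $Q$ is at most $\varepsilon n$. For $\varepsilon\le1/100$, Pinsker's inequality shows that $\lceil\log_2(\sqrt n/\delta)\rceil$ rounds started from $\mu$ reach total variation distance $\delta$. By (12) and convexity of entropy, $O(n\log(n/\delta))$ Gibbs updates do the same.

## 6 The information regularizer

In [3] each region has a prior probability $P(R)$ and membership probabilities $P(x|R)$, subject to $\sum_RP(R)P(x|R)=1/n$. Put

$$w_{xR}=nP(R)P(x|R),\qquad n_{Rc}(y)=\sum_{x\in R}w_{xR}\mathbf 1[y_x=c],$$

so that $\sum_Rw_{xR}=1$ at each point. On a hard labeling, the regularizer $J_c(y)$ is the average under $P(R)$ of the entropy of the labels within $R$. Equivalently,

$$-nJ_c(y)=\sum_{R}\sum_{c\in\mathcal Y}n_{Rc}\log n_{Rc}+\text{const}. \tag{15}$$

We take $F=-\beta nJ_c$. Theorem 3 is not enough here: one uniform region containing all the points already has a load of order $\beta n$. At a constant labeling every pair of its points interacts with strength of order $\beta$, so bounds on worst case pairwise interactions also require $\beta=O(1/n)$. We use instead messages that do not reveal the labels of a region, but only discourage one label in it.

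**Lemma 6** *For every product distribution and every $f$,*

$$\sum_{R}\sum_{c\in\mathcal Y}\int_0^\infty\frac{\operatorname{Cov}(f,e^{-sn_{Rc}})^2}{E\,e^{-sn_{Rc}}}\,\frac{ds}{s^2}\le14\operatorname{Var}f. \tag{16}$$

**Proof** Discard memberships of weight zero. Fix $R$ and number its points so that their weights satisfy $w_1\ge\dots\ge w_r$. Let

$$d_i=E[f\mid y_1,\dots,y_i]-E[f\mid y_1,\dots,y_{i-1}].$$

We will show that $R$ contributes at most $14\sum_iw_iEd_i^2$ to (16). This suffices. Indeed, $d_i$ is the sum of the $f_A$ with $A\subseteq R$ whose last point is $i$, so

$$\sum_R\sum_iw_iEd_i^2=\sum_{A\ne\emptyset}Ef_A^2\sum_{R\supseteq A}\min_{x\in A}w_{xR}\le\operatorname{Var}f.$$

We begin by separating the labels. Put $q_{ic}=\Pr(y_i=c)$ and $u_{ic}=E[d_i\mathbf 1[y_i=c]\mid y_1,\dots,y_{i-1}]$. Define $v_{ic}$ by

$$Eu_{ic}^2=q_{ic}(1-q_{ic})v_{ic}.$$

If $q_{ic}\in\{0,1\}$, then $u_{ic}=0$ and we set $v_{ic}=0$. Since $u_{ic}$ is a conditional covariance, Cauchy–Schwarz gives $v_{ic}\le Ed_i^2$. Also $u_{ic}/q_{ic}$ is the value of $d_i$ at $y_i=c$, so $\sum_c(1-q_{ic})v_{ic}=Ed_i^2$. Adding $\sum_cq_{ic}v_{ic}\le Ed_i^2$, we obtain

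$$\sum_cv_{ic}\le2Ed_i^2. \tag{17}$$

Now fix $c$ and drop it from the notation. For $s>0$ put

$$a_i=1-e^{-sw_i},\qquad\ell_i=\prod_{j>i}(1-q_ja_j),\qquad G_i=\prod_{j<i}\big(1-a_j\mathbf 1[y_j=c]\big).$$

The function $X=e^{-sn_{Rc}}$ has mean $\ell_0$, and independence gives

$$\operatorname{Cov}(f,X)=\sum_iE[d_iX]=-\sum_ia_i\ell_i\,E[G_iu_i].$$

We have $EG_i^2\le EG_i=\ell_0/\ell_{i-1}$ and $\ell_{i-1}\ge(1-q_i)\ell_i$. Write $\Delta_i=\ell_i-\ell_{i-1}=q_ia_i\ell_i$, and omit from now on the points with $q_i=0$. Cauchy–Schwarz in each term gives

$$\frac{\operatorname{Cov}(f,X)^2}{EX}\le\Big(\sum_i\sqrt{a_i\Delta_iv_i}\Big)^2. \tag{18}$$

To separate the points, let $\psi(\ell)=\sqrt{2\pi\ell\log(1/\ell)}$. This function satisfies $\int_0^1d\ell/\psi(\ell)=1$ and $\psi\le\sqrt{2\pi/e}$. The intervals $(\ell_{i-1},\ell_i)$ are disjoint, so the numbers $\alpha_i=\int_{\ell_{i-1}}^{\ell_i}d\ell/\psi(\ell)$ sum to at most one. The ratio $\Delta_i/\alpha_i$ is the harmonic mean of $\psi$ on the $i$th interval, and is at most its arithmetic mean. By Cauchy–Schwarz, (18) is therefore at most

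$$\sum_ia_iv_i\frac{\Delta_i}{\alpha_i}\le\sum_ia_iv_i\int_0^1\psi\big((1-\tau q_ia_i)\ell_i\big)\,d\tau. \tag{19}$$

It remains to integrate over $s$. Fix $i$ and $\tau\in(0,1]$, and regard $\Lambda=-\log[(1-\tau q_ia_i)\ell_i]$ as a function of $z=a_i$. For $j>i$ the function $a_j=1-(1-z)^{w_j/w_i}$ is convex, because $w_j\le w_i$. Hence $\Lambda$ is convex, strictly increasing, and zero at $z=0$. This gives $dz/z\le d\Lambda/\Lambda$, and so

$$\int_0^1\psi(e^{-\Lambda})\frac{dz}z\le\int_0^\infty\sqrt{2\pi\Lambda}\,e^{-\Lambda/2}\,\frac{d\Lambda}\Lambda=2\pi.$$

With $t=sw_i$ we can write

$$\frac{a_i}{w_i}\,\frac{ds}{s^2}=\frac{dz}z+\Big(\frac{1-e^{-t}}{t^2}-\frac1{e^t-1}\Big)dt.$$

The term in parentheses is nonnegative, since $2\sinh(t/2)\ge t$. Integration by parts shows that its integral over $(0,\infty)$ is $1-\gamma<0.43$, where $\gamma$ is Euler's constant. Therefore

$$\int_0^\infty a_i\,\psi(e^{-\Lambda})\,\frac{ds}{s^2}\le\Big(2\pi+0.43\sqrt{2\pi/e}\Big)w_i<7w_i.$$

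By (19), the pair $(R,c)$ contributes at most $7\sum_iw_iv_{ic}$. Summing over $c$ and using (17) completes the proof. $\square$

**Theorem 7** *Let $0\le\beta<1/14$ and $Q\propto\mu\,e^{-\beta nJ_c}$. For any weighted regions normalized as above, any finite label set and any evidence, a block sampler with coverage $p$ has gap at least $(1-14\beta)p$. The Gibbs sampler started from $\mu$ is within total variation distance $\delta$ of $Q$ once the number of updates is at least*

$$\frac n{1-14\beta}\Big(\frac{\beta n}2\log|\mathcal Y|+\log\frac1\delta\Big).$$

**Proof** Fix $s_0>0$. Use messages $(R,c,s)$ with $s\ge s_0$, measure $\beta\,ds/s^2$, and product functions $e^{-sn_{Rc}}$. By Lemma 6 this code has rate at most $14\beta$. For each fixed $t\ge0$, as $s_0\to0$,

$$\int_{s_0}^\infty e^{-st}\frac{ds}{s^2}=\frac1{s_0}+(\log s_0+\gamma-1)\,t+t\log t+o(1).$$

Since $\sum_{R,c}n_{Rc}=n$ for every labeling, the first two terms contribute only constants. By (15), the coded functions converge to $-\beta nJ_c$ up to constants. Theorem 2 and the remark after it give the gap. The number of updates follows from (4) and $0\le J_c\le\log|\mathcal Y|$. $\square$

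Let $S_{Rc}$ be the sum of the values $s$ sent for $(R,c)$. The receiver's final posterior at $x$ is proportional to $\mu_x(c)\prod_R(e^{-S_{Rc}})^{w_{xR}}$. This is a geometric average over regions, with the same weights as in the propagation algorithm of [3].

## 7 Extensions

### 7.1 Combining regularizers and counting labelings

Taking the union of two codes adds their functions and at most adds their rates. Bounded potentials and the information regularizer can therefore be used together, with gap at least $(1-\varepsilon-14\beta)p$ whenever this is positive. For binary labels we can include a quadratic term as well.

**Corollary 8** *Let $\mathcal Y=\{-1,1\}$, let $\beta\ge0$, and let $\Gamma$ be a positive semidefinite matrix. Suppose that*

$$F=\sum_R\Phi_R-\beta nJ_c+\tfrac12y^\top\Gamma y,\qquad\kappa=\varepsilon+14\beta+\|\Gamma\|<1,$$

*where $\|\Gamma\|$ is the operator norm. Then a block sampler with coverage $p$ has gap at least $(1-\kappa)p$.*

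**Proof** Write $\Gamma=\sum_j\xi_j\xi_j^\top$. Give each of the product functions $e^{\pm h\langle\xi_j,y\rangle}$ the mass $1/(2h^2)$. As $h\to0$, the coded function converges to $\frac12y^\top\Gamma y$ up to constants. Under a product distribution, the vector $b$ with entries $\operatorname{Cov}(f,y_x)$ satisfies $|b|^2\le\operatorname{Var}f$. By Taylor expansion, the left side of (6) is $b^\top\Gamma b+O(h)\operatorname{Var}f$, uniformly in $\nu$ and $f$. The rate is thus at most $\|\Gamma\|+O(h)$. Add the other two codes and pass to the limit. $\square$

With $\varepsilon=\beta=0$ this recovers the spectral condition of Eldan, Koehler and Zeitouni [6], with its sharp threshold.

All our conditions are preserved when a label is fixed, since this changes only $\mu$. The standard reduction from counting to sampling [23] then gives a fully polynomial randomized approximation scheme for $Z$, provided the rate is at most a fixed constant below one and $F$ can be evaluated in polynomial time. In particular, for fixed $0\le\beta<1/14$ and any weighted regions, we can approximate $\sum_ye^{-\beta nJ_c(y)}$. This is the generating function of the counts of labelings considered in [3].

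### 7.2 Infinite lattices

Theorem 3 also rules out the coexistence of translation invariant phases, with no factor $|R|-1$ in the hypothesis.

**Corollary 9** *Let $(\Phi_R)$ be a translation invariant family of potentials, indexed by the finite nonempty subsets of $\mathbb Z^d$, with finitely many labels. If $\sum_{R\ni0}\varepsilon_R<1$, there is exactly one translation invariant Gibbs measure.*

**Proof** Let $g$ depend on the labels in a finite set $A$. In a box $V$, let $F_V$ be the sum of the potentials supported in $V$, and $G_V$ the sum of the translates of $g$ supported in $V$. Put

$$\phi_V(t)=|V|^{-1}\log\sum_ye^{F_V(y)+tG_V(y)}.$$

We use three standard facts about absolutely summable interactions [5, Chapters 5, 15 and 16]. Translation invariant Gibbs measures exist. The functions $\phi_V$ converge to a limit $\phi$ as the boxes grow. The mean of $g$ under any translation invariant Gibbs measure is a subgradient of $\phi$ at zero.

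Let $C=|A|(\max g-\min g)$. The load of $F_V+tG_V$ is at most $\sum_{R\ni0}\varepsilon_R+|t|C$, which is below some $\varepsilon'<1$ for small $|t|$. Changing one label changes $G_V$ by at most $C$. By (10),

$$0\le\phi_V''(t)=\operatorname{Var}(G_V)/|V|\le C^2/(1-\varepsilon').$$

Hence $\phi$ is differentiable at zero, and the mean of every such $g$ is determined. $\square$

## 8 Examples

We first show that the thresholds have the right order. Take binary labels, uniform evidence, and the potential $(a/n)\mathbf 1[y_x=y_{x'}]$ on every pair. This is the Curie–Weiss model. Its load is less than $a$, and its Gibbs sampler has an exponentially small gap for $a>2$ [24]. The threshold $1$ in Theorem 3 therefore cannot be raised above $2$.

Other algorithms face the same limit. Unless NP = RP, there is no fully polynomial randomized approximation scheme for the zero field antiferromagnetic Ising model with coupling $b$ on $d$-regular graphs when $(d-1)\tanh b>1$ [25]. The load $2bd$ of such instances can be made arbitrarily close to $2$.

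For the information regularizer, take one uniform region, binary labels, uniform evidence and even $n$. The two constant labelings have weight one. The balanced labelings have total weight $\binom n{n/2}2^{-\beta n}\le2^{-(\beta-1)n}$, and they separate two symmetric halves of the state space. The Gibbs sampler thus has an exponentially small gap for every $\beta>1$.

Finally, a small load does not force the influence of distant labels to decay, as Dobrushin's criterion does. Take a complete $d$-ary tree with $d$ odd, binary labels, and uniform evidence at the interior nodes. Each interior node forms a region with its children, with potential $\varepsilon/2$ when it agrees with their majority and zero otherwise. The load is at most $\varepsilon$.

Given the leaves, the labels are generated upward, and each agrees with the majority below it with probability $\frac12+b$, where $b=\frac12\tanh(\varepsilon/4)$. Suppose that each child is positive with probability at least $\frac12+\frac b2$. If $d$ is large in terms of $b$, the majority is positive with probability at least $\frac34$, and so the parent satisfies the same bound as its children. Positive leaves therefore bias the root by at least $b/2$ at every depth. For $\varepsilon\le1/100$ the distributed sampler nevertheless converges in $O(\log n)$ rounds.

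## 9 Discussion

A budget at each point makes inference over hard labelings tractable, however large the regions are and however they overlap. For bounded potentials the budget is a load below one. For the information regularizer it is the normalization of [3] together with $\beta<1/14$. In both cases the only estimate needed concerns independent labels, and the same test applies to any regularizer that is a positive mixture of product functions.

We have not located the exact thresholds. The one for the load lies between $1$ and $2$, and the one for $\beta$ between $1/14$ and $1$. Entropy contraction is proved only for loads up to $1/100$, so it does not extend to the information regularizer at constant $\beta$ with large regions. The results concern the cost of inference. Which regions give the most accurate predictions is a separate question.
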